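# Follow the Coin: A Short Proof of the PrefixRL Suboptimality Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrefixRL trains a language model by restarting it from prefixes of stored correct traces. Its main guarantee, due to Setlur et al. (2026), bounds the suboptimality of a natural policy gradient variant. We give a short proof that tracks one number: the correlation between a critic and the coin that the algorithm tosses when it collects data. For the true $Q$-function, this correlation is the suboptimality divided by the horizon $H$. Two applications of Hoeffding's lemma show that least squares nearly preserves the correlation and that the policy update drives its average down. The proof needs no mirror-descent inequalities and no imported regression theorem. It keeps the original algorithm, assumptions and rates, and improves the constants. It also makes explicit a factor $H$ that the original calculation omits. A counterexample shows that no horizon-free constant is possible.

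## 1 Introduction

On a hard reasoning problem, a model may almost never sample a correct answer, which leaves reinforcement learning (RL) with little to reinforce. PrefixRL (Setlur et al., 2026) supplies the beginning of a known correct trace and trains the model to finish it. The main theorem of that paper, Theorem 3.3, concerns a natural policy gradient (NPG) version of the method. After $T$ rounds of $N$ rollouts, with critics from a finite class $\mathcal F$, the output satisfies, with probability at least $1-\delta$,

$$
\max_{\pi\in\Pi}J(\pi)-J(\bar\pi_T)\le
\mathcal O\left(\sqrt{\frac{\mathrm{KL}(\mu\|\pi^0)}{T}}+\sqrt{\frac1N\log\frac{T|\mathcal F|}{\delta}}\right).
\tag{1.1}
$$

Here $J$ is the success probability, $\pi^0$ is the base policy, and $\mu$ reproduces the stored traces.

The original proof adapts the analysis of Chang et al. (2024) for general Markov decision processes. It starts from the performance difference lemma. It controls the critic with a least-squares generalization theorem and two changes of measure. It controls the update with first-order optimality, the three-point identity for KL, and Pinsker's inequality. We ask how much of this is needed when the comparator simply writes out a fixed correct string.

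***One correlation suffices.*** At each sampled prefix, the algorithm tosses a fair coin to choose between the stored token and its own. The original analysis averages the coin out and works with the resulting mixture. We keep the coin as a random variable. The suboptimality, the relevant critic error and the progress of the update then all become correlations with it (Section 3). The complete proof takes about a page (Appendix A.2).

***The constant must depend on the horizon.*** We prove (1.1) with a constant proportional to the response length $H$. The original argument carries the same factor once its performance difference identity is correctly normalized. If (1.1) is read as asserting a constant independent of $H$, it is false (Proposition 3.4).

## 2 Preliminaries

***Setup.*** A problem $x$ is drawn uniformly from a finite set $\mathcal D$. A policy $\pi$ generates $H$ tokens from a finite alphabet and receives a reward in $\{0,1\}$, whose mean is $J(\pi)$. A state $s$ consists of a problem and a partial response. We write $Q^\pi(s,a)$ for the expected reward when token $a$ is appended to $s$ and $\pi$ completes the response. The dataset $\mathcal D_{\rm off}$ stores one trace $y^x$ for each problem.

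A *stored pair* is $(s,y)=\big((x,y^x_{<h}),\,y^x_h\big)$, where $x\in\mathcal D$ and $h\in\{1,\dots,H\}$ are independent and uniform. Put

$$
\kappa=\mathbb E_{(s,y)}\big[-\log\pi^0(y\mid s)\big].
$$

Setlur et al. use $\mathrm{KL}(\mu\|\pi^0)$ both for this per-token average, in their proofs, and for the per-trace sum $H\kappa$, in their Assumption C.3. Our results cover both conventions.

***The algorithm.*** PrefixRL-NPG starts from $\pi^1=\pi^0$ and has a step size $\eta>0$. Round $t=1,\dots,T$ consists of three steps.

1. **Sample.** Repeat the following independently $N$ times. Draw a stored pair $(s,y)$ and a fair sign $\sigma$. Set $a=y$ if $\sigma=+1$, and draw $a\sim\pi^t(\cdot\mid s)$ if $\sigma=-1$. Complete the response with $\pi^t$ and record the reward $R$.
2. **Fit.** Let $\hat Q^t$ be any minimizer of $\sum_{i=1}^N(f(s_i,a_i)-R_i)^2$ over $f\in\mathcal F$.
3. **Update.** At every state, set $\pi^{t+1}(a\mid s)\propto\pi^t(a\mid s)\,e^{\eta\hat Q^t(s,a)}$.

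The output is the mixture $\bar\pi_T$, which picks $t$ uniformly and follows $\pi^t$. Thus $J(\bar\pi_T)=\frac1T\sum_tJ(\pi^t)$.

Setlur et al. write step 3 as the minimization of $-\langle\hat Q^t(s,\cdot),p\rangle+\eta^{-1}\mathrm{KL}(p\|\pi^t(\cdot\mid s))$ over distributions $p$. The two forms agree, because this objective equals $\eta^{-1}\mathrm{KL}(p\|\pi^{t+1}(\cdot\mid s))$ plus a constant.

## 3 Coin Correlation: Reducing PrefixRL to One Number

Write $Q^t=Q^{\pi^t}$. Let $\mathbb E_t$ denote expectation over one fresh sample of round $t$, given all earlier rounds. The *coin correlation* of a function $f$ is

$$
c_t(f):=2\,\mathbb E_t[\sigma f(s,a)]
=\mathbb E_{(s,y)}\Big[f(s,y)-\mathbb E_{a\sim\pi^t(\cdot\mid s)}f(s,a)\Big].
\tag{3.1}
$$

It measures how much $f$ prefers the stored token to the policy's own. In $c_t(\hat Q^t)$, the fitted function is held fixed inside the expectation.

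***The true correlation is the gap.*** Taking the stored token at position $h$ is the same experiment as handing control to the policy at position $h+1$. These experiments enter the correlation with opposite signs and cancel. Only the complete stored trace and the unaided policy remain, so $Hc_t(Q^t)=1-J(\pi^t)$.

***The fitted correlation cannot stay large.*** Each update raises the mean log-probability of a stored token by at least $\eta c_t(\hat Q^t)-\eta^2/8$. That quantity starts at $-\kappa$ and never exceeds zero.

> **Takeaway: the critic only has to get one number right.** If least squares nearly preserves the coin correlation, a persistent suboptimality gap would push the probabilities of the stored tokens above one.

### 3.1 Consistency and Suboptimality Guarantees

The following conditions collect Assumptions 3.1 and C.1–C.3 of Setlur et al., in the form in which their proof uses them.

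**Assumption 3.1 (Correct traces and realizable critics).**

1. Every stored trace has reward $1$, and some $\mu$ in the policy class $\Pi$ has $\mu(y^x\mid x)=1$ for all $x$.
2. The class $\mathcal F$ is finite, its members take values in $[0,1]$, and it contains $Q^t$ for every $t\le T$.
3. $\kappa<\infty$.

The first condition gives $\max_\Pi J=1$. It also yields the consistency theorem of Setlur et al., which we record for completeness. The *PrefixRL objective* is the sum of the expected rewards on the original problems and on a collection of problems extended by stored prefixes.

**Theorem 3.2 (Consistency).** *Under Assumption 3.1(1), every maximizer of the PrefixRL objective over $\Pi$ maximizes $J$.*

Our main subject is the quantitative guarantee.

**Theorem 3.3 (Suboptimality bound with explicit constants).** *Under Assumption 3.1, for every $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

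$$
\max_{\pi\in\Pi}J(\pi)-J(\bar\pi_T)\le
H\left(\frac{\kappa}{\eta T}+\frac\eta8+\sqrt{\frac{12}{N}\log\frac{T|\mathcal F|}{\delta}}\right).
\tag{3.2}
$$

With $\eta=\sqrt{8\kappa/T}$, the first two terms in parentheses sum to $\sqrt{\kappa/(2T)}$. The original choice $\eta=\sqrt{2\kappa/T}$ gives $5/4$ times as much. Since $\kappa\le H\kappa$, either choice proves (1.1) under both KL conventions. If $\kappa=0$, every iterate reproduces the stored traces and the gap is zero.

***Comparison with the original bound.*** Setlur et al. apply the performance difference lemma with an average over the $H$ positions where a sum is required. With the missing factor restored, their proof gives

$$
H\left(\frac{\kappa}{\eta T}+\frac\eta2+32\sqrt{\frac{2}{N}\log\frac{4T|\mathcal F|}{\delta}}\right).
$$

Each term of (3.2) is at most the corresponding term here. The next result shows that no other proof could remove the horizon.

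**Proposition 3.4 (No horizon-free bound).** *Let $T\ge1$, $N\ge3$, $H\ge16N$ and $\eta>0$. There is an instance satisfying Assumption 3.1, with*

$$
H\kappa=\log4,\qquad \mathcal F=\{Q^\pi:\pi\in\Pi\},\qquad |\mathcal F|=2T+N+1,
$$

*on which $\pi^1,\dots,\pi^T$ always belong to $\Pi$ and $1-J(\bar\pi_T)\ge1/2$ with probability at least $2/3$. This holds however the regression breaks ties.*

Take $\delta=1/2$, $T=N$ and $H=16N$, and let $N\to\infty$. With an absolute constant, the right side of (1.1) would tend to zero under either convention, while the gap stays at least $1/2$. The obstruction is that one token decides the reward, and a batch of $N\ll H$ samples usually misses it. We do not claim that the linear dependence on $H$ in (3.2) is optimal.

## 4 Related Work and Discussion

***Guarantees for RL with resets.*** The algorithm, the consistency theorem and the rates in (1.1) are due to Setlur et al. (2026). Theirs is the only earlier proof of this theorem that we know. It follows Chang et al. (2024), whose bound does carry horizon factors, and it imports its regression lemma from Song et al. (2022). Samanta et al. (2026) analyze resets through conservative policy iteration, also with a separate least-squares lemma. Li (2026) studies horizon dependence for resets when only the optimal policy is assumed realizable.

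***Classical ideas used here.*** Our cancellation identity is a special case of the performance difference lemma of Kakade and Langford (2002). Its expression through a random position and a coin is the hybrid argument of cryptography (Yao, 1982). The use of Hoeffding's lemma for exponential weights is standard (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Running exponential weights at each state goes back to Even-Dar et al. (2009) and underlies the NPG regret lemma of Agarwal et al. (2021). Bounding an exponential moment of the excess loss is a familiar route to fast rates (van Erven et al., 2015; Liang et al., 2015).

***What is simplified.*** A standard NPG regret analysis would shorten the optimization part of the original proof. It would still leave a regression theorem to prove, and that theorem's conclusion to transfer from the sampling mixture to both $\mu$ and $\pi^t$. Our contribution is to work with (3.1) throughout. The quantity to be estimated is then already an expectation under the sampling law, and one Chernoff bound controls it directly.

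| Task | Original proof | This proof |
|---|---|---|
| Express the gap | Performance difference lemma, visitation distributions | Adjacent positions cancel |
| Control the fit | Imported generalization theorem | Hoeffding's lemma, Markov's inequality |
| Transfer the error | Two changes of measure | Cauchy–Schwarz with $\sigma^2=1$ |
| Control the update | Optimality condition, three-point identity, Pinsker's inequality | Hoeffding's lemma |

## 5 Conclusion

The PrefixRL guarantee follows from one cancellation and two uses of Hoeffding's lemma. The argument also shows where the horizon enters: the coin tests one of $H$ positions, so its correlation with the reward is a $1/H$ fraction of the gap. Finding the best horizon dependence for this algorithm is a separate question that we leave open.

## Appendix A: Omitted Proofs

We prove the three results in the order stated. The only auxiliary result is Hoeffding's lemma, proved in Appendix A.4. It says that $\log\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2/8$ for $Z\in[0,1]$ and real $\lambda$.

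### A.1 Proof of Theorem 3.2

Each summand of the objective is at most $1$, and $\mu$ makes all of them equal to $1$. Any maximizer must do the same. In particular, it has $J=1$. ∎

### A.2 Proof of Theorem 3.3

***The gap as a correlation.*** Let $v_h$ be the success probability of $\pi^t$ when it is given the first $h$ stored tokens of a uniformly random problem. Then $v_0=J(\pi^t)$ and $v_H=1$. A sample at position $h$ has mean reward $v_h$ if $\sigma=+1$, and $v_{h-1}$ if $\sigma=-1$. Since $\mathbb E_t[R\mid s,a,\sigma]=Q^t(s,a)$,

$$
c_t(Q^t)=2\,\mathbb E_t[\sigma R]=\frac1H\sum_{h=1}^H(v_h-v_{h-1})=\frac{1-J(\pi^t)}{H}.
\tag{A.1}
$$

#### A.2.1 Critic Error

Let $\varepsilon=\sqrt{(12/N)\log(T|\mathcal F|/\delta)}$. Condition on the rounds before $t$, and fix any $f\in\mathcal F$ with $c_t(f)<c_t(Q^t)-\varepsilon$. We show that $f$ is unlikely to be selected.

For one sample, put $\Delta=f(s,a)-Q^t(s,a)\in[-1,1]$. By Cauchy–Schwarz,

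$$
\mathbb E_t\Delta^2\ge(\mathbb E_t[\sigma\Delta])^2>\varepsilon^2/4.
$$

The squared loss that $f$ saves over $Q^t$ on this sample is

$$
W=(Q^t(s,a)-R)^2-(f(s,a)-R)^2=2\Delta\,\big(R-Q^t(s,a)\big)-\Delta^2 .
$$

Apply Hoeffding's lemma to $R$ given $(s,a)$, with $\lambda=2\Delta$. Then use $e^{-u/2}\le1-u/3$ for $u\in[0,1]$, which follows by convexity from the two endpoint cases. This gives

$$
\mathbb E_te^{W}\le\mathbb E_te^{-\Delta^2/2}\le1-\tfrac13\mathbb E_t\Delta^2\le e^{-\varepsilon^2/12}.
$$

Because $Q^t\in\mathcal F$, least squares can select $f$ only if $W_1+\dots+W_N\ge0$. By independence and Markov's inequality, this has probability at most

$$
(\mathbb E_te^W)^N\le e^{-N\varepsilon^2/12}=\frac{\delta}{T|\mathcal F|}.
$$

A union bound over such $f$, and then over $t$, shows that with probability at least $1-\delta$,

$$
c_t(Q^t)\le c_t(\hat Q^t)+\varepsilon\qquad\text{for all }t\le T.
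\tag{A.2}
$$

#### A.2.2 Optimization Error

Since $\kappa<\infty$, every stored token has positive probability under $\pi^0$, and hence under every iterate. At a stored pair, the update rule and Hoeffding's lemma give

$$
\begin{aligned}
\log\frac{\pi^{t+1}(y\mid s)}{\pi^t(y\mid s)}
&=\eta\hat Q^t(s,y)-\log\mathbb E_{a\sim\pi^t(\cdot\mid s)}e^{\eta\hat Q^t(s,a)}\\
&\ge\eta\Big(\hat Q^t(s,y)-\mathbb E_{a\sim\pi^t(\cdot\mid s)}\hat Q^t(s,a)\Big)-\frac{\eta^2}{8}.
\end{aligned}
$$

Average over stored pairs and sum over $t$. The left side telescopes to $\mathbb E_{(s,y)}\log\pi^{T+1}(y\mid s)+\kappa$, which is at most $\kappa$. By (3.1), every run therefore satisfies

$$
\frac1T\sum_{t=1}^Tc_t(\hat Q^t)\le\frac{\kappa}{\eta T}+\frac\eta8.
\tag{A.3}
$$

#### A.2.3 Combining the Two Errors

On the event (A.2), equations (A.1) and (A.3) give

$$
1-J(\bar\pi_T)=\frac HT\sum_{t=1}^Tc_t(Q^t)\le H\left(\frac{\kappa}{\eta T}+\frac\eta8+\varepsilon\right).
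$$

This is (3.2). ∎

### A.3 Proof of Proposition 3.4

***The instance.*** There is one problem, and the alphabet is $\{0,1\}$. The reward is the last token, and the stored trace consists of ones. Choose $p_0\in(1/4,1/2)$ so that

$$
p_k=\frac{p_0e^{k\eta}}{p_0e^{k\eta}+1-p_0}
$$

is irrational for every integer $k$. Each $p_k$ is strictly increasing in $p_0$, so this excludes only countably many choices.

The class $\Pi$ consists of the policy $\mu$ that always emits $1$ and two families of policies. Members of both families emit $1$ at the first position with probability $1/(4p_0)$, and always emit $1$ at positions $2,\dots,H-2$. Regardless of those tokens, they finish as follows.

- For $|k|<T$, the policy $C_k$ emits $1$ at position $H-1$ with probability $p_k$. Its last token copies the token at position $H-1$.
- For $0\le j\le N$, the policy $B_j$ emits $0$ at position $H-1$ with probability $j/N$. Its last token is the opposite of the token at position $H-1$.

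Let $\pi^0=C_0$. It gives the stored trace probability $1/4$, so $H\kappa=\log4$. The class $\mathcal F$ consists of the following $2T+N+1$ functions, shown according to the position of the token $a$.

| Critic | Positions $\le H-2$ | Position $H-1$ | Position $H$ |
|---|---|---|---|
| $Q^{C_k}$ | $p_k$ | $a$ | $a$ |
| $Q^{B_j}$ | $j/N$ | $1-a$ | $a$ |
| $Q^\mu$ | $1$ | $1$ | $a$ |

An update changes $C_k$ only at position $H-1$, because the critics ignore $a$ at earlier positions and $C_k$ is deterministic at position $H$. The three rows send $C_k$ to $C_{k+1}$, $C_{k-1}$ and $C_k$, respectively. Hence $\pi^t=C_{k_t}$ with $k_1=0$ and $|k_t|<t$. In particular, $\pi^1,\dots,\pi^T\in\Pi$ and Assumption 3.1 holds.

***Most updates go the wrong way.*** Condition on the past and suppose that $k_t\le0$. The batch meets one of the last two positions with probability at most $2N/H\le1/8$. Given that it does not, the rewards are independent Bernoulli variables with mean $p_{k_t}<1/2$. They are then all $1$ with probability at most $2^{-N}\le1/8$.

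Outside these two events, every critic is constant on the batch, and the mean reward is $j/N$ for some $j<N$. The only critic taking this value is $Q^{B_j}$, so it is the unique least-squares minimizer. Thus $k_{t+1}=k_t-1$ with conditional probability at least $3/4$.

***The gap persists.*** Whenever $k_t\le0$,

$$
\mathbb E\big[3^{k_{t+1}-k_t}\mid\text{past}\big]\le\tfrac34\cdot\tfrac13+\tfrac14\cdot3=1.
$$

So $3^{k_t}$, stopped when $k_t$ first equals $1$, is a nonnegative supermartingale starting at $1$. By Markov's inequality, it reaches $3$ by round $T$ with probability at most $1/3$. Otherwise $J(\pi^t)=p_{k_t}<1/2$ for every $t\le T$, and hence $J(\bar\pi_T)<1/2$. ∎

### A.4 Auxiliary Lemma

**Lemma A.1 (Hoeffding, 1963).** *If $Z$ takes values in $[0,1]$, then $\log\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2/8$ for every real $\lambda$.*

*Proof.* The function $\psi(\lambda)=\log\mathbb Ee^{\lambda Z}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EZ$. Its second derivative is the variance of $Z$ under the law reweighted in proportion to $e^{\lambda Z}$. That variance is at most $1/4$, since $|Z-\tfrac12|\le\tfrac12$. Taylor's theorem gives the claim. ∎
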